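# Rate-optimal robust covariance estimation and PLS regression for Gaussian data of any dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial Least Squares (PLS) regression can be made robust by running the SIMPLS algorithm on a robust covariance matrix. Vanden Branden and Hubert justified this approach when there are more than twice as many observations as variables. We construct a covariance estimator for which it works in any dimension. The data are $n$ Gaussian observations, of which an adversary replaces an unknown fraction $\epsilon\le\epsilon_0<1/2$, where $\epsilon_0$ is given.

The error of the estimator splits into two parts. The first has relative Frobenius norm $O(\epsilon+n^{-1/2})$, which is the size of an undetectable change of the model. The second satisfies, in every direction, the same deviation bound as the empirical covariance matrix of clean data. This holds for any norm on the directions, given a bound on its Gaussian width. One data-driven norm covers simultaneously all ridge levels whose effective dimension is at most a small multiple of $n$.

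At these levels SIMPLS, applied to each response, satisfies an oracle inequality in which the outliers cost $O(\epsilon^2)$ for all responses together. It attains the minimax rate adaptively under polynomial eigenvalue decay, a source condition and a growth restriction on the number of responses. The estimator solves a minimum distance problem, for which we give no fast algorithm.

**Key words:** Partial Least Squares Regression, SIMPLS, Adversarial Contamination, Effective Dimension, Minimax Rate, Robustness.

## 1 Introduction

PLS regression is a standard tool of multivariate calibration, where a few concentrations are predicted from spectra recorded at many wavelengths. With $p$ regressors and $q$ responses, the observations $z_i=(x_i',y_i')'$ have dimension $m=p+q$ and follow the model

$$y_i=\beta_0+B'x_i+e_i,\qquad i=1,\dots,n. \tag{1}$$

We assume throughout that the $z_i$ are independent $N(\mu,\Sigma)$ vectors with $\Sigma$ positive definite. We write $\Sigma_x,\Sigma_{xy}$ for the blocks of $\Sigma$, and $\Sigma_e=\mathrm{Cov}(e_i)$. We observe an *$\epsilon$-contamination* $\tilde z_1,\dots,\tilde z_n$, in which at most $\epsilon n$ points have been replaced by arbitrary values that may depend on the whole sample.

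The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. We put $\sigma_V(v)=(v'Vv)^{1/2}$ and $\sigma=\sigma_\Sigma$. A bound $\epsilon_0<1/2$ for $\epsilon$ is fixed, and the positive constants $c,C$ depend only on $\epsilon_0$ unless stated otherwise.

The SIMPLS slope [1] depends on the data only through their covariance matrix. Vanden Branden and Hubert [2] replaced this matrix by a robust one, such as the MCD, and showed that the regression inherits its bounded influence function and its breakdown value. A related proposal is [3]. The theory in [2] requires $n>2m$. For spectra only empirical evidence was given, for the RSIMPLS method [4]. The restriction is not accidental: when $n\le m$, every affine equivariant scatter matrix of data in general position is a multiple of the empirical one [5]. High-dimensional error bounds for PLS and conjugate gradients have since been obtained for data without outliers [6, 7, 8].

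Robust covariance estimation has also advanced. Matrix depth attains the operator norm rate $\epsilon+\sqrt{m/n}$ [9]. A relative Frobenius error nearly linear in $\epsilon$ can be reached in polynomial time from roughly $m^2/\epsilon^2$ observations [10]. Dimension-free bounds were proved in [11, 12], and for Gaussian data Minasyan and Zhivotovskiy [13] obtained the optimal bound

$$\|\hat\Sigma-\Sigma\|\le C\|\Sigma\|\Big(\epsilon+\sqrt{\frac{\operatorname{tr}\Sigma}{n\|\Sigma\|}}\Big). \tag{2}$$

This is not enough for regression. Under multicollinearity the slope depends on directions of small variance, and (2) charges each of them for the largest eigenvalue. The resulting loss is a power of $\epsilon$ (Remark 3). Direction-dependent and ridge-relative bounds are known for heavy-tailed samples [14, 15, 16], but they do not give an error linear in the fraction of outliers.

In this paper we construct an estimator whose error is a sum $E_1+E_2$. The outliers affect only the bound on $E_1$, which is $O(\epsilon+n^{-1/2})$ in the affine invariant Frobenius norm, even when $m$ is much larger than $n$. The term $E_2$ is bounded like the sampling error of clean data, in a geometry that can be chosen freely. To our knowledge no such decomposition was known. For Gaussian data a single matrix then attains the rates of [9], [10] and [13], and the corresponding rates at all intermediate scales. With it, plug-in PLS becomes rate-optimal under contamination in high dimensions.

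The estimator follows the minimum distance principle of Donoho and Liu [17]. Characteristic functions were used by Bahmani [18] for robust estimation of a mean in a general norm. We apply them to quadratic forms. The main new step controls their nonlinear part for an arbitrary norm, without losing a logarithm or a power of the dimension.

Section 2 describes the algorithms. Section 3 gives the properties of the covariance estimator, and Section 4 those of the regression. Section 5 concludes, and the proofs are in the Appendices.

## 2 The algorithms

### 2.1 The SIMPLS algorithm

Consider one response, a positive definite covariance matrix $A$ of the regressors, and a cross-covariance vector $b$. The weight vector $r_a$ is the normalized projection of $b$ on the orthogonal complement of $Ar_1,\dots,Ar_{a-1}$. The algorithm terminates when this projection vanishes. With $R_k=[r_1,\dots,r_k]$, the slope is

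$$\beta^{(k)}=R_k(R_k'AR_k)^{-1}R_k'b,\qquad \beta^{(0)}=0.$$

We index the number of components by a level $\lambda>0$. Let $k(\lambda)$ be the largest available $k\ge0$ with

$$\sum_{a=1}^k\frac1{r_a'Ar_a}\le\frac1\lambda . \tag{3}$$

The denominators are the variances of the scores.

### 2.2 The robust approach

Let $g$ be a norm on $\mathbb R^m$. It specifies the sampling error that we tolerate in the standard deviation of $v'z$. For symmetric $H$ define the norm

$$N_{g,V}(H)=\inf\Big\{\sum_a g(u_a)\big(\sigma_V(u_a)+g(u_a)\big):\ H=\sum_a\pm u_au_a'\Big\},$$

where the sums are finite. We use two families of bounded test functions,

$$f_{v,a}(z)=e^{-(v'z-a)^2/2},\qquad h_{H,\nu}(z)=e^{\,i(z-\nu)'H(z-\nu)/2}.$$

Let $\tilde P_n$ be the empirical distribution of the observed data. For a candidate $Q=N(\nu,V)$ with $V$ positive definite, put

$$T(\nu,V)=\max\Big\{\sup_{v,a}\big[|(\tilde P_n-Q)f_{v,a}|-Kg(v)\big],\ \sup_H\big[\tfrac12|(\tilde P_n-Q)h_{H,\nu}|-KN_{g,V}(H)\big]\Big\},$$

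where $K$ is the absolute constant of Lemma 1. The estimator is any pair $(\hat\mu,\hat\Sigma)$ with

$$T(\hat\mu,\hat\Sigma)\le\inf T+n^{-1/2}. \tag{4}$$

**The ridge norm.** Fix a positive semidefinite matrix $J$. We take $J=I_m$ for covariance estimation and $J=\mathrm{diag}(I_p,0)$ for regression. For $\lambda\ge0$ define

$$\Sigma_\lambda=\Sigma+\lambda J,\qquad d(\lambda)=1+\operatorname{tr}(\Sigma\Sigma_\lambda^{-1}).$$

The effective dimension $d(\lambda)$ can be small however large $m$ is. We estimate its square root by a regularized Stahel–Donoho outlyingness:

$$S_\lambda(v)=\mathrm{MAD}_j(v'\tilde z_j)+\sqrt{\lambda v'Jv},\qquad D(\lambda)=1+\operatorname*{med}_i\ \sup_{v\ne0}\frac{|v'\tilde z_i-\mathrm{med}_j(v'\tilde z_j)|}{S_\lambda(v)},$$

with $0/0=0$. The *ridge norm* is

$$g(v)=\frac{C_1}{\sqrt n}\inf\Big\{\sum_aD(\lambda_a)S_{\lambda_a}(v_a):\ v=\sum_av_a,\ \ D(\lambda_a)\le c_1\sqrt n\Big\}. \tag{5}$$

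The constants $c_1,C_1$ depend only on $\epsilon_0$ and are fixed in Appendix B. If (5) does not define a norm, we use the Euclidean norm. The resulting estimator needs no knowledge of $\epsilon$, $\Sigma$, a ridge level or a confidence level.

**Robust PLS.** Compute $(\hat\mu,\hat\Sigma)$ once, using the ridge norm with $J=\mathrm{diag}(I_p,0)$. Apply SIMPLS with rule (3) to $\hat\Sigma_x$ and each column of $\hat\Sigma_{xy}$. The slopes form the matrix $\hat B_\lambda$, and the intercept is $\hat\beta_{0,\lambda}=\hat\mu_y-\hat B_\lambda'\hat\mu_x$. For $q=1$ this is the method of [2] with a new covariance estimator. For $q>1$ the responses share the covariance estimate but have their own components.

## 3 Robustness properties of the covariance estimator

### 3.1 An arbitrary norm

Call a deterministic norm $\gamma$ *admissible* if

$$E\sup_{\gamma(v)\le1}\big(v'(z-\mu)\big)^2\le n .$$

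Any norm becomes admissible when multiplied by $w/\sqrt n$, where $w^2$ is the above expectation for that norm. The number $w$ is a Gaussian width of its unit ball. For admissible $\gamma$, the matrix deviation inequality [19] shows that the empirical covariance matrix $S$ of clean data satisfies, with high probability,

$$|v'(S-\Sigma)v|\le C\gamma(v)\big(\sigma(v)+\gamma(v)\big)\quad\text{for all }v .$$

Our main result shows what remains of this inequality under contamination.

**Theorem 1.** *Let $\gamma$ be admissible and $1\le t\le cn$. With probability at least $1-e^{-t}$ the following holds for every $\epsilon\le\epsilon_0$, every $\epsilon$-contamination and every norm $g\ge\gamma$, which may depend on the data. The estimator (4) satisfies*

$$\hat\mu-\mu=\Delta_1+\Delta_2,\qquad \hat\Sigma-\Sigma=E_1+E_2,$$

*where $E_1,E_2$ are symmetric,*

$$|\Sigma^{-1/2}\Delta_1|+\|\Sigma^{-1/2}E_1\Sigma^{-1/2}\|_F\le C\big(\epsilon+\sqrt{t/n}\big), \tag{6}$$

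*and for all $v\in\mathbb R^m$*

$$|v'\Delta_2|\le Cg(v),\qquad |v'E_2v|\le Cg(v)\big(\sigma(v)+g(v)\big). \tag{7}$$

The constants do not depend on $m$, $\Sigma$ or the norm.

**Remark 1.** When the right side of (6) is small, $N(\mu+\Delta_1,\Sigma+E_1)$ is within total variation distance $O(\epsilon+\sqrt{t/n})$ of the true law, by Pinsker's inequality. Conversely, the adversary can imitate any law within distance $\epsilon/10$. So the outliers move the target no further, up to a constant, than they could for any method. Around the moved target the estimator obeys the bound for clean data.

**Remark 2.** Suppose that all variances are at most one and $\log(2m)\le n$. Then $g(v)=2\sqrt{\log(2m)/n}\,\sum_j|v_j|$ is admissible, and by polarization every entry of $E_2$ is $O(\sqrt{\log(2m)/n})$. Entrywise robust estimation guarantees a further error of order $\epsilon$ in each entry. Here the squared entries of $E_1$ sum to $O(\|\Sigma\|^2(\epsilon^2+t/n))$.

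### 3.2 All ridge levels simultaneously

**Theorem 2.** *Use the ridge norm and let $1\le t\le cn$. With probability at least $1-2e^{-t}$, for every $\epsilon\le\epsilon_0$ and every $\epsilon$-contamination, there is one decomposition satisfying (6) such that, for all $\lambda\ge0$ with $d(\lambda)\le cn$,*

$$|\Sigma_\lambda^{-1/2}\Delta_2|+\|\Sigma_\lambda^{-1/2}E_2\Sigma_\lambda^{-1/2}\|\le C\sqrt{d(\lambda)/n} \tag{8}$$

*and*

$$C^{-1}\Sigma_\lambda\preceq\hat\Sigma+\lambda J\preceq C\Sigma_\lambda . \tag{9}$$

Take $J=I_m$. The level $\lambda=\|\Sigma\|$ gives (2). If $m+1\le cn$, the level $\lambda=0$ gives relative errors of order $\epsilon+\sqrt{m/n}$ in operator norm and $\epsilon+m/\sqrt n$ in Frobenius norm. In general the relative operator norm error at level $\lambda$ is of order $\epsilon+\sqrt{d(\lambda)/n}$. This order is optimal near every $\Sigma$.

**Theorem 3.** *Let $J=I_m$ and $\epsilon\le1/2$. Fix $\Sigma$ and $0\le\lambda\le\|\Sigma\|$ with $d(\lambda)\le n$. For every estimator $\tilde\Sigma$ there is a matrix $\Sigma^*$, with $\frac12\Sigma_\lambda\preceq\Sigma^*+\lambda I\preceq2\Sigma_\lambda$ and effective dimension at most $3d(\lambda)$, that has the following property. With probability at least $1/3$, a sample from $N(0,\Sigma^*)$ has an $\epsilon$-contamination at which*

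$$\|\Sigma_\lambda^{-1/2}(\tilde\Sigma-\Sigma^*)\Sigma_\lambda^{-1/2}\|\ge c\big(\epsilon+\sqrt{d(\lambda)/n}\big).$$

*Here $c$ is an absolute constant.*

## 4 Robustness properties of PLS regression in high dimensions

### 4.1 An oracle inequality

We now take $J=\mathrm{diag}(I_p,0)$. The $x$-block of $\Sigma_\lambda^{-1}$ dominates $(\Sigma_x+\lambda I)^{-1}$, so that

$$d(\lambda)=1+m-\lambda\operatorname{tr}(J\Sigma_\lambda^{-1})\le1+q+\operatorname{tr}\big(\Sigma_x(\Sigma_x+\lambda I)^{-1}\big). \tag{10}$$

The excess prediction error at a new clean $x$, summed over the responses, is

$$\mathcal E_\lambda=E_x\big|\hat\beta_{0,\lambda}+\hat B_\lambda'x-\beta_0-B'x\big|^2 .$$

**Theorem 4.** *Put $\bar\sigma_\lambda^2=\|\Sigma_e+\lambda B'B\|$. On the event of Theorem 2, for every $\epsilon$-contamination with $\epsilon\le\epsilon_0$ and every $\lambda>0$ with $d(\lambda)\le cn$,*

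$$\mathcal E_\lambda+\lambda\|\hat B_\lambda-B\|_F^2\le C\Big\{\lambda\big\|e^{-\Sigma_x/(4\lambda)}B\big\|_F^2+\bar\sigma_\lambda^2\,\frac{q\,d(\lambda)+t}{n}+\bar\sigma_\lambda^2\,\epsilon^2\Big\}. \tag{11}$$

The first two terms are a regularization bias and a variance, as for clean data. The last term is the whole cost of the outliers, and it carries no factor $p$ or $q$. No eigenvalue gap and no condition on the Krylov basis is needed.

The bound is uniform over the positions of the outliers. Hence, with probability at least $1-2e^{-cn}$, the estimates cannot be made to break down by replacing $\epsilon_0n$ observations.

### 4.2 The minimax rate

For $0<\alpha<1$ and $\rho\ge0$, let $\mathcal M(\alpha,\rho)$ consist of the Gaussian models (1) such that:

- $\|\Sigma_e\|\le1$;
- the $j$th largest eigenvalue of $\Sigma_x$ is at most $j^{-1/\alpha}$;
- $B=\Sigma_x^\rho W$, where all columns of $W$ have length at most one.

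Put $n_*=n^{\alpha/(2\rho+1+\alpha)}$.

We select the level by the method of Goldenshluger and Lepski [20]. Let $\mathcal G$ contain the levels $\lambda=2^{-j}/q$, $j\ge0$, with $\lambda\ge1/(2n)$ and $D(\lambda)\le c_3\sqrt n$. Put $\psi(\lambda)=C_3D(\lambda)\sqrt{q/n}$, where $c_3,C_3$ depend only on $\epsilon_0$. Let $\hat\lambda\in\mathcal G$ minimize

$$\Gamma(\lambda)=\psi(\lambda)+\max_{\lambda'\in\mathcal G,\ \lambda'\le\lambda}\Big(\big\|(\hat\Sigma_x+\lambda'I)^{1/2}(\hat B_\lambda-\hat B_{\lambda'})\big\|_F-\psi(\lambda')\Big)_+ .$$

This choice does not use $\alpha$, $\rho$ or $\epsilon$.

**Theorem 5.** *Let $q\le n_*$, $\epsilon\le\epsilon_0$ and $n\ge n_0(\epsilon_0,\alpha,\rho)$.*

*(a) For every $p$, every model in $\mathcal M(\alpha,\rho)$ and $1\le t\le cn$, with probability at least $1-2e^{-t}$ all $\epsilon$-contaminations satisfy*

$$\mathcal E_{\hat\lambda}\le C(\epsilon_0,\alpha,\rho)\Big(q\,n^{-\frac{2\rho+1}{2\rho+1+\alpha}}+\epsilon^2+\frac tn\Big).$$

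*(b) Let $p\ge n_*$. For every estimator there is a model in $\mathcal M(\alpha,\rho)$ under which, with probability at least $1/3$, some $\epsilon$-contamination gives an excess prediction error of at least*

$$c\,\Big(q\,n^{-\frac{2\rho+1}{2\rho+1+\alpha}}+\epsilon^2\Big).$$

**Remark 3.** A guarantee of the form (2) cannot by itself yield this rate. Take $p=q=1$, $\Sigma_e=1$, $\Sigma_x=a$ and $B=\pm a^\rho$, with $a^{1+\rho}=\epsilon$. The average of the two joint covariance matrices is within $\epsilon$ of both in operator norm. A rule that receives this average has excess error at least $a^{1+2\rho}=\epsilon^{(2\rho+1)/(\rho+1)}$ in one of the two models. For $\rho=0$ this is $\epsilon$ instead of $\epsilon^2$.

### 4.3 Computation

Once $\hat\Sigma$ is available, the regression step is ordinary SIMPLS. We know no polynomial-time algorithm for (4) or (5). Statistical query lower bounds [21] suggest that none exists: already for $m<n$, they indicate that an efficient method needs nearly $m^2$ observations to reach an operator norm error $O(\epsilon)$.

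## 5 Conclusions

For Gaussian data the plug-in approach to robust PLS does not need more observations than variables. One covariance matrix is rate-optimal at all ridge levels of moderate effective dimension, for any fixed bound below one half on the fraction of outliers. Applied to this matrix, response-wise SIMPLS attains the minimax prediction rate over the classes of Section 4.2.

These results provide a benchmark for fast methods such as RSIMPLS, but they make no statement about those methods. We have not treated general elliptical distributions or components shared by several responses.

## Appendix A. Properties of the minimum distance estimator

Write $P=N(\mu,\Sigma)$ and $\xi=z-\mu$, and let $P_n$ be the empirical distribution of the clean sample.

We use the matrix deviation inequality in the following form, obtained by integrating the tail bound in [19]. If $G$ is an $l\times m$ standard Gaussian matrix, $\chi$ is a standard Gaussian vector and $\mathcal T\subset\mathbb R^m$ is bounded, then

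$$E\sup_{x\in\mathcal T}\big(|Gx|-\sqrt l\,|x|\big)^2\le C\,E\sup_{x\in\mathcal T}(\chi'x)^2, \tag{12}$$

with an absolute constant $C$.

**Lemma 1.** *There is an absolute constant $K$ such that, for admissible $\gamma$ and $t\ge1$, with probability at least $1-e^{-t}$,*

$$\big|(P_n-P)e^{i(\xi'H\xi/2+b'\xi)}\big|\le K\big(N_{\gamma,\Sigma}(H)+\gamma(b)+\sqrt{t/n}\big) \tag{13}$$

*for all symmetric $H$ and all $b$. On this event, for all $v$ and $a$,*

$$|(P_n-P)f_{v,a}|\le K\big(\gamma(v)+\sqrt{t/n}\big). \tag{14}$$

*Proof.* Let $s_i$ be independent random signs. The vector $n^{-1}\sum s_i\xi_i$ is distributed as $\xi/\sqrt n$, so

$$E\sup_{\gamma(b)\le1}\Big|n^{-1}\sum s_ib'\xi_i\Big|\le1.$$

Condition on the signs, and let $I$ be either of the two groups of indices with equal sign. Apply (12) with $\mathcal T=\Sigma^{1/2}\{\gamma\le1\}$. This gives a variable $Y_I$ with $EY_I^2\le Cn$ such that, for all $v$,

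$$\Big|\sum_{i\in I}(v'\xi_i)^2-|I|\sigma(v)^2\Big|\le Y_I\gamma(v)\big(2\sqrt n\,\sigma(v)+Y_I\gamma(v)\big).$$

Admissibility gives $\sigma\le\sqrt n\,\gamma$, and $E|\sum s_i|\le\sqrt n$. Subtracting the two groups therefore yields

$$E\sup_{v\neq0}\frac{|n^{-1}\sum s_i(v'\xi_i)^2|}{\gamma(v)(\sigma(v)+\gamma(v))}\le C .$$

Let $Z(r)$ be the supremum of the left side of (13) over $N_{\gamma,\Sigma}(H)+\gamma(b)\le r$. Symmetrization and the contraction principle [22], applied to $\sin$ and $1-\cos$, give $EZ(r)\le Cr$.

One observation changes $Z(r)$ by at most $2/n$. By the bounded differences inequality, $Z(r)\le(C+2)r$ except with probability $e^{-2nr^2}$. A union bound over $r=2^j\sqrt{t/n}$, $j\ge0$, proves (13).

Finally, $f_{v,a}(z)=E_\omega e^{i\omega(v'z-a)}$ for $\omega\sim N(0,1)$. Averaging (13) with $H=0$ and $b=\omega v$ gives (14). ∎

Put $\tau_0=(1+2\epsilon_0)/4$, so that $\epsilon_0<\tau_0<1/2$.

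**Lemma 2.** *Let $0\le\tau\le\tau_0$ and $r>0$. Suppose that, for all $a\in\mathbb R$ and $w>0$, the expectations of $e^{-(x-a)^2/(2w^2)}$ under $N(m_1,s_1^2)$ and $N(m_2,s_2^2)$ differ by at most $2\tau+r/w$. Then*

$$|m_1-m_2|+|s_1-s_2|\le C\big(\tau\min(s_1,s_2)+r\big).$$

*Proof.* By symmetry, translation and scaling we may assume $s_1\le s_2$, $m_1=0$ and $\max(s_1,r)=1$. The two expectations are

$$F_j(a,w)=\Big(1+\frac{s_j^2}{w^2}\Big)^{-1/2}\exp\Big(-\frac{(m_j-a)^2}{2(w^2+s_j^2)}\Big).$$

For a large constant $w$,

$$F_2(0,w)\ge(1+w^{-2})^{-1/2}-2\tau_0-1/w\ge\tfrac12-\tau_0 .$$

Hence $s_2+|m_2|\le C$. This settles the case $r=1$.

Otherwise $s_1=1$. Take $w=1$ and $a\in\{-1,0,1\}$. The six values $F_j(a,1)$ are bounded below, so their logarithms $l_j(a)$ satisfy $|l_1(a)-l_2(a)|\le C(\tau+r)$. The claim follows from

$$2l_j(0)-l_j(1)-l_j(-1)=\frac1{1+s_j^2},\qquad l_j(1)-l_j(-1)=\frac{2m_j}{1+s_j^2}.\qquad∎$$

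The next inequality controls the eigenvectors of $H$ in the norm $g$.

**Lemma 3.** *Let $v_1,\dots,v_m$ be orthonormal for the inner product $u'Vv$. Then*

$$\Big(\sum_jg(HVv_j)^2\Big)^{1/2}\le N_{g,V}(H).$$

*In particular, if $HVv_j=h_jv_j$ for all $j$, then $\sum_jh_j^2g(v_j)^2\le N_{g,V}(H)^2$.*

*Proof.* The left side is a norm in $H$. For $H=\pm uu'$ it equals $g(u)\big(\sum_j(u'Vv_j)^2\big)^{1/2}=g(u)\sigma_V(u)$. Apply the triangle inequality. ∎

**Proof of Theorem 1:**

Work on the event of Lemma 1. Put $\tau=\epsilon+(K+1)\sqrt{t/n}$, and take $c$ so small that $\tau\le\tau_0$. Write

$$Q=N(\hat\mu,\hat\Sigma),\quad \Delta=\hat\mu-\mu,\quad E=\hat\Sigma-\Sigma,\quad N=N_{g,\Sigma}.$$

*Step 1: comparison of $P$ and $Q$.* The contamination changes an average of $f_{v,a}$ by at most $\epsilon$, and an average of $h_{H,\nu}$ by at most $2\epsilon$. Since $g\ge\gamma$, Lemma 1 gives $T(\mu,\Sigma)\le\epsilon+K\sqrt{t/n}$. Thus $T(\hat\mu,\hat\Sigma)\le\tau$.

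Up to a constant factor of modulus one, $h_{H,\hat\mu}$ is the function in (13) with $b=-H\Delta$. The triangle inequality now gives

$$|(P-Q)f_{v,a}|\le2\tau+2Kg(v), \tag{15}$$

$$|(P-Q)h_{H,\hat\mu}|\le4\tau+2KN_{g,\hat\Sigma}(H)+KN(H)+Kg(H\Delta). \tag{16}$$

*Step 2: single directions.* Put $V_s=\Sigma+sE$ and $\sigma_s=\sigma_{V_s}$ for $0\le s\le1$. Apply (15) to $(v/w,a/w)$ and use Lemma 2 with $r=2Kg(v)$. As $\sigma_s$ lies between $\sigma_0$ and $\sigma_1$, we obtain for all $s$ and $v$

$$|v'\Delta|+|\sigma_1(v)-\sigma_0(v)|\le C\big(\tau\sigma_s(v)+g(v)\big). \tag{17}$$

Consequently, for all $s,s'\in[0,1]$,

$$\sigma_s\le C(\sigma_{s'}+g),\qquad N_{g,V_s}\le CN, \tag{18}$$

and

$$|v'Ev|\le C\big(\tau\sigma_s(v)+g(v)\big)\big(\sigma_s(v)+g(v)\big). \tag{19}$$

*Step 3: Frobenius norms along the segment.* Define

$$\|H\|_{s,s'}=\|V_s^{1/2}HV_{s'}^{1/2}\|_F,\qquad M=M(H)=\|H\|_{0,0}+N(H)/\tau .$$

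For a $V_{s'}$-orthonormal basis we have $\|H\|_{s,s'}^2=\sum_j\sigma_s(HV_{s'}v_j)^2$. By (18) and Lemma 3,

$$\|H\|_{s,s'}\le C\big(\|H\|_{0,s'}+N(H)\big).$$

We use this twice, together with $\|H\|_{0,s}=\|H\|_{s,0}$, and find $\|H\|_{s,s}\le CM$.

For each $s$ we can write $H=\sum_jh_jv_jv_j'$ with a $V_s$-orthonormal basis. Then $HV_sv_j=h_jv_j$. The last bound and Lemma 3 give

$$\sum_jh_j^2\le CM^2,\qquad\sum_jh_j^2g(v_j)^2\le C\tau^2M^2. \tag{20}$$

*Step 4: linearization.* Let $M\le1$ and put $L(s)=-\frac12\sum_j\log(1-ih_j)$, with principal logarithms. This is a continuous branch of $-\frac12\log\det(I-iHV_s)$. Therefore

$$L'(s)=\frac i2\operatorname{tr}\big((I-iHV_s)^{-1}HE\big)=\frac i2\sum_j\frac{h_j}{1-ih_j}\,v_j'Ev_j .$$

We have $|h/(1-ih)-h|\le h^2$. By (19), (20) and the Cauchy–Schwarz inequality,

$$\Big|L'(s)-\frac i2\operatorname{tr}(HE)\Big|\le C\sum_jh_j^2\big(\tau+g(v_j)\big)\big(1+g(v_j)\big)\le C\tau M^2. \tag{21}$$

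Now use the basis for $s=0$ and put $\delta_j=v_j'\Delta$. Under $P$ the variables $v_j'(z-\hat\mu)$ are independent $N(-\delta_j,1)$. Hence

$$Qh_{H,\hat\mu}=e^{L(1)},\qquad Ph_{H,\hat\mu}=\exp\Big(L(0)+\frac i2\sum_j\frac{h_j\delta_j^2}{1-ih_j}\Big). \tag{22}$$

The last sum has modulus at most $|\Delta'H\Delta|+\sum_jh_j^2\delta_j^2$. By (17) and (20),

$$\sigma(H\Delta)^2=\sum_jh_j^2\delta_j^2\le C\tau^2M^2.$$

For any representation $H=\sum\pm u_au_a'$ we have $g(H\Delta)\le\sum g(u_a)|u_a'\Delta|$. So (17) gives $g(H\Delta)\le CN(H)\le C\tau M$. Applying (17) to $v=H\Delta$ then gives $|\Delta'H\Delta|\le C\tau M$.

Combining these bounds with (21) and (22), we obtain

$$\frac{Qh_{H,\hat\mu}}{Ph_{H,\hat\mu}}=\exp\Big(\frac i2\operatorname{tr}(HE)+\zeta\Big),\qquad|\zeta|\le C\tau M,\qquad|Ph_{H,\hat\mu}|\ge e^{-CM}.$$

The right side of (16) is at most $4\tau+C\tau M$. Dividing (16) by $|Ph_{H,\hat\mu}|$ and using $|e^{ix}-1|=2|\sin(x/2)|$, we find a constant $C_0$ such that

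$$\big|\sin\big(\operatorname{tr}(HE)/4\big)\big|\le\tau\big(2+C_0M(H)\big)\qquad\text{whenever }M(H)\le1. \tag{23}$$

*Step 5: duality.* Choose $\kappa\in(0,1]$ with $\tau_0(2+C_0\kappa)<1$. On the ball $M(H)\le\kappa$ the right side of (23) is less than one. This ball is connected and contains zero, so $|\operatorname{tr}(HE)|/4<\pi/2$ throughout it. Then (23) gives $|\operatorname{tr}(HE)|\le C\tau$ on the ball. By homogeneity, for all symmetric $H$,

$$|\operatorname{tr}(HE)|\le C\tau\|\Sigma^{1/2}H\Sigma^{1/2}\|_F+CN(H).$$

The two terms on the right are the support functions of the compact convex sets

$$\{E_1:\|\Sigma^{-1/2}E_1\Sigma^{-1/2}\|_F\le C\tau\},\qquad\{E_2:|v'E_2v|\le Cg(v)(\sigma(v)+g(v))\ \text{for all }v\}$$

of symmetric matrices. By the separation theorem, $E$ lies in their sum. The same argument, applied to (17) with $s=0$, decomposes $\Delta$. ∎

## Appendix B. Properties of the ridge norm

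Write $|v|_\lambda=(v'\Sigma_\lambda v)^{1/2}$ and $\eta=1/2-\epsilon_0$. Define

$$\gamma(v)=\frac2{\sqrt n}\inf\Big\{\sum_a\sqrt{d(\lambda_a)}\,|v_a|_{\lambda_a}:\ v=\sum_av_a,\ \lambda_a\ge0\Big\}.$$

This is a seminorm that dominates $2\sigma/\sqrt n$, and hence a norm.

**Lemma 4.** *The norm $\gamma$ is admissible. Moreover, with probability at least $1-e^{-n\eta^2/8}$, at least $(1-\eta/2)n$ clean observations satisfy*

$$C^{-1}\sqrt{d(\lambda)}\le1+|\Sigma_\lambda^{-1/2}\xi_i|\le C\sqrt{d(\lambda)}\quad\text{for all }\lambda\ge0. \tag{24}$$

*Proof.* Diagonalize $\Sigma^{-1/2}J\Sigma^{-1/2}$, with eigenvalues $\kappa_1\le\dots\le\kappa_m$. Then

$$\xi'\Sigma_\lambda^{-1}\xi=\sum_j\frac{\chi_j^2}{1+\lambda\kappa_j},$$

where the $\chi_j$ are independent standard normal variables that do not depend on $\lambda$. Extend them to an infinite sequence, and let $U_-$ and $U_+$ be the infimum and supremum over $k$ of $k^{-1}\sum_{j\le k}\chi_j^2$. The weights are nonincreasing in $j$ and sum to $d(\lambda)-1$. Summation by parts gives

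$$U_-\,(d(\lambda)-1)\le\xi'\Sigma_\lambda^{-1}\xi\le U_+\,(d(\lambda)-1).$$

The averages form a reverse martingale, so Doob's inequality gives $EU_+^2\le12$. Therefore

$$E\sup_{\gamma(v)\le1}(v'\xi)^2=\frac n4\,E\sup_\lambda\frac{\xi'\Sigma_\lambda^{-1}\xi}{d(\lambda)}\le\frac n4\sqrt{12}<n.$$

By the strong law, $0<U_-\le U_+<\infty$ almost surely, and their distribution does not depend on $m$ or $\Sigma$. For large $C$, each observation thus satisfies (24) with probability at least $1-\eta/4$. Hoeffding's inequality completes the proof. ∎

**Lemma 5.** *There are constants $c_2,C_2$ such that the following holds on the events of Lemmas 1 and 4, when $t\le cn$. For every $\epsilon_0$-contamination, every $v$ and every $\lambda$ with $d(\lambda)\le c_2n$,*

$$C_2^{-1}|v|_\lambda\le S_\lambda(v)\le C_2|v|_\lambda,\qquad C_2^{-1}\sqrt{d(\lambda)}\le D(\lambda)\le C_2\sqrt{d(\lambda)}.$$

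*Proof.* Let $|v|_\lambda=1$, so that $\sigma(v)\le1$ and $\gamma(v)\le2\sqrt{c_2}$. For $f=f_{v/w,a/w}$, inequality (14) gives

$$|(P_n-P)f|\le r(w):=K\big(\sqrt c+2\sqrt{c_2}/w\big).$$

Fix a large $w_1$ and a small $w_2$, and then take $c,c_2$ small, so that

$$w_1^{-2}+2r(w_1)\le\eta/2,\qquad4w_2+2r(w_2)\le\eta/2.$$

First take $w=w_1$ and $a=v'\mu$. Then $P(1-f)\le1/(2w_1^2)$, while $1-f>1/2$ when $|v'z-a|>2w_1$. So at most $\eta n/2$ clean projections lie further than $2w_1$ from $v'\mu$. More than half of the observed projections lie within this distance. Hence their median is within $2w_1$ of $v'\mu$, and $S_\lambda(v)\le4w_1+1$.

If $\lambda v'Jv\ge1/4$, then $S_\lambda(v)\ge1/2$. Otherwise $\sigma(v)\ge1/2$, and we take $w=w_2$. For every $a$ we have $Pf\le2w_2$, while $f>1/2$ when $|v'z-a|\le w_2$. Every interval of length $2w_2$ thus contains at most $\eta n/2$ clean projections, and fewer than half of the observed ones. So the MAD is at least $w_2$. This proves the first claim.

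The bounds on the median and on $S_\lambda$ show that one plus the outlyingness of $\tilde z_i$ is within constant factors of $1+|\Sigma_\lambda^{-1/2}(\tilde z_i-\mu)|$. More than half of the observed points satisfy (24). This proves the second claim. ∎

**Proof of Theorem 2:**

For small $c$, the two events hold together with probability at least $1-2e^{-t}$. We may assume that some level has $d(\lambda)\le cn\le c_2n$, since otherwise there is nothing to prove. Take $c_1=\sqrt{c_2}/(2C_2)$ and $C_1=2C_2^2$ in (5).

Both $d$ and $D$ are nonincreasing, and $d$ is continuous. If $d(\lambda)>c_2n$, there is a $\lambda'>\lambda$ with $d(\lambda')=c_2n$, and then $D(\lambda)\ge D(\lambda')>c_1\sqrt n$. So Lemma 5 applies to all levels used in (5). It follows that $g\ge\gamma$.

For small $c$, every level with $d(\lambda)\le cn$ is allowed in (5). Hence $g$ is a norm, and at these levels

$$g(v)\le C\sqrt{d(\lambda)/n}\,|v|_\lambda. \tag{25}$$

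Theorem 1 now applies, and (7) and (25) give (8). By (18), $\sigma_{\hat\Sigma}\le C(\sigma+g)$ and $\sigma\le C(\sigma_{\hat\Sigma}+g)$. Together with (25) these inequalities give (9), after decreasing $c$ once more. ∎

## Appendix C. Robustness properties of the PLS slope matrix

We use the standard connection between single-response PLS and conjugate gradients [1, 23, 24]. The vectors $r_1,\dots,r_k$ are $A$-orthogonal and span $\mathcal K_k=\mathrm{span}(b,\dots,A^{k-1}b)$. The residual $b-A\beta^{(k)}$ is orthogonal to $\mathcal K_k$. It equals $\varphi_k(A)b$, where $\varphi_k(x)=\prod_j(1-x/\theta_j)$ and the $\theta_j$ are the eigenvalues of the compression of $A$ to $\mathcal K_k$. In particular,

$$\sum_j\theta_j^{-1}=\operatorname{tr}\big((R_k'AR_k)^{-1}R_k'R_k\big)$$

is the left side of (3).

The following lemma adapts an argument of Nemirovskii [25]. Related bounds are in [6, 8, 24].

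**Lemma 6.** *For every $\beta$ and $\lambda>0$, the slope with $k=k(\lambda)$ satisfies*

$$|(A+\lambda I)^{1/2}(\beta^{(k)}-\beta)|\le C\ell,\qquad \ell=|(A+\lambda I)^{-1/2}(b-A\beta)|+\sqrt\lambda\,|e^{-A/(4\lambda)}\beta|,$$

*where $C$ is absolute.*

*Proof.* Writing $b=(b-A\beta)+A\beta$ shows that

$$|e^{-A/(3\lambda)}b|\le C\sqrt\lambda\,\ell. \tag{26}$$

We first find $u\in\mathcal K_k$ for which $w=b-Au$ satisfies $|w|\le C\sqrt\lambda\,\ell$. If the algorithm terminates at $k$, take $u=\beta^{(k)}$, so that $w=0$.

Otherwise let $\theta_1\le\dots\le\theta_{k+1}$ be the roots of $\varphi_{k+1}$. By (3), $\sum\theta_j^{-1}>1/\lambda$. Put $\pi(x)=\prod_{j\ge2}(1-x/\theta_j)$ and $w=\pi(A)b$. This vector has the required form and lies in $\mathcal K_{k+1}$. It is therefore orthogonal to $\varphi_{k+1}(A)b=(I-A/\theta_1)w$, which means that $w'Aw=\theta_1|w|^2$.

By Markov's inequality, at least one third of $|w|^2$ comes from eigenvalues $x\le3\theta_1/2$ of $A$. Since $|1-y|\le e^{-y/3}$ on $[0,3/2]$, these eigenvalues satisfy $|\pi(x)|\le e^{1/2-x/(3\lambda)}$. The bound on $|w|$ follows from (26).

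The roots of $\varphi_k$ are at least $\lambda$. So $v=\beta^{(k)}-u\in\mathcal K_k$ satisfies $\lambda|v|^2\le v'Av=v'w$, and hence $|A^{1/2}v|\le|w|/\sqrt\lambda\le C\ell$.

Let $\Pi$ project on the eigenvectors of $A$ with eigenvalue at most $\lambda$. From $A(u-\beta)=(b-A\beta)-w$ we get $|(I-\Pi)A^{1/2}(u-\beta)|\le C\ell$. This proves the claim on the range of $I-\Pi$.

For $0<x\le\lambda$, rule (3) gives $0\le(1-\varphi_k(x))/x\le1/\lambda$. Thus $|\Pi\beta^{(k)}|\le|\Pi b|/\lambda\le C\ell/\sqrt\lambda$ by (26). Also $|\Pi\beta|\le C\ell/\sqrt\lambda$. This proves the claim on the range of $\Pi$. ∎

**Proof of Theorem 4:**

Put $A=\Sigma_x$, $\hat A=\hat\Sigma_x$ and $\delta=\epsilon+\sqrt{(q\,d(\lambda)+t)/n}$. By (9), the matrices $\hat A+\lambda I$ and $A+\lambda I$ are comparable. The matrix $(A+\lambda I)^{-1/2}[I_p\ 0]\Sigma_\lambda^{1/2}$ has norm one, and $\|\Sigma_\lambda^{-1/2}\Sigma^{1/2}\|\le1$. Hence (6) and (8) give, for every $m\times q$ matrix $U$,

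$$\big\|(A+\lambda I)^{-1/2}[I_p\ 0](\hat\Sigma-\Sigma)U\big\|_F\le C\delta\,\|\Sigma_\lambda^{1/2}U\|. \tag{27}$$

Because (6) is a Frobenius bound, $\epsilon$ is not multiplied by $\sqrt q$ here.

For $U=(-B',I_q)'$ we have $[I_p\ 0]\Sigma U=0$ and $U'\Sigma_\lambda U=\Sigma_e+\lambda B'B$. Thus

$$\|(\hat A+\lambda I)^{-1/2}(\hat\Sigma_{xy}-\hat AB)\|_F\le C\delta\bar\sigma_\lambda. \tag{28}$$

Next put $\kappa=1/(4\lambda)$. Duhamel's formula reads

$$e^{-\kappa\hat A}-e^{-\kappa A}=\kappa\int_0^1e^{-s\kappa\hat A}(A-\hat A)e^{-(1-s)\kappa A}\,ds.$$

For $0<s\le1$ we have $\|(A+\lambda I)^{1/2}e^{-s\kappa A}\|\le\sqrt{2\lambda/s}$, and likewise for $\hat A$. Apply (27) to the matrix $U$ with upper block $e^{-(1-s)\kappa A}B$ and lower block zero. This gives

$$\sqrt\lambda\,\big\|(e^{-\kappa\hat A}-e^{-\kappa A})B\big\|_F\le C\delta\sqrt\lambda\,\|B\|\int_0^1\frac{ds}{\sqrt{s(1-s)}}\le C\delta\bar\sigma_\lambda. \tag{29}$$

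Apply Lemma 6 to $\hat A$ and each column of $\hat\Sigma_{xy}$, and sum the squares. By (28) and (29),

$$X:=\|(A+\lambda I)^{1/2}(\hat B_\lambda-B)\|_F\le C\big(\sqrt\lambda\,\|e^{-\kappa A}B\|_F+\delta\bar\sigma_\lambda\big).$$

Finally, with $\hat U=(-\hat B_\lambda',I_q)'$, the left side of (11) equals $X^2+|\hat U'(\hat\mu-\mu)|^2$. By (6) and (8), $|\Sigma_\lambda^{-1/2}(\hat\mu-\mu)|\le C\min(\delta,1)$. Moreover $\|\Sigma_\lambda^{1/2}\hat U\|\le\bar\sigma_\lambda+X$. So $|\hat U'(\hat\mu-\mu)|\le C(\delta\bar\sigma_\lambda+X)$, and (11) follows. ∎

**Proof of Theorem 5(a):**

Put $\lambda_n=n^{-1/(2\rho+1+\alpha)}$. Since $q\le n_*=\lambda_n^{-\alpha}$, we have $1/n\le\lambda_n\le1/q$. So some level $\lambda_*=2^{-j}/q$ lies in $[\lambda_n/2,\lambda_n]$. By (10), $d(\lambda_*)\le C(\alpha)n_*=o(n)$.

Take $c_3$ small and $n_0$ large. Lemma 5 and the proof of Theorem 2 show that $\lambda_*\in\mathcal G$, that $d(\lambda)\le cn$ on $\mathcal G$, and that $D(\lambda)$ is comparable to $\sqrt{d(\lambda)}$ there. Also $\bar\sigma_\lambda^2\le1+\lambda q\le2$ on $\mathcal G$.

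The function $b(\lambda)=\sqrt\lambda\,\|e^{-\Sigma_x/(4\lambda)}B\|_F+\epsilon+\sqrt{t/n}$ is nondecreasing. For $\lambda'\le\lambda$ in $\mathcal G$, Theorem 4 and (9) give

$$\|(\hat\Sigma_x+\lambda'I)^{1/2}(\hat B_\lambda-\hat B_{\lambda'})\|_F\le Cb(\lambda)+C\sqrt{q\,d(\lambda')/n}.$$

If $C_3$ is large, it follows that $\Gamma(\lambda)\le\psi(\lambda)+Cb(\lambda)$.

Let $\lambda_-=\min(\hat\lambda,\lambda_*)$. The definition of $\Gamma$ gives

$$\|(\hat\Sigma_x+\lambda_-I)^{1/2}(\hat B_{\hat\lambda}-\hat B_{\lambda_*})\|_F\le\Gamma(\hat\lambda)+\Gamma(\lambda_*)\le2\Gamma(\lambda_*).$$

Put $r=b(\lambda_*)+\psi(\lambda_*)$. By (9) and Theorem 4 at $\lambda_*$,

$$\|(\Sigma_x+\lambda_-I)^{1/2}(\hat B_{\hat\lambda}-B)\|_F\le Cr.$$

Furthermore $\psi(\lambda_-)\le\Gamma(\lambda_*)\le Cr$. The last paragraph of the preceding proof, applied at level $\lambda_-$, bounds the contribution of the intercept. Hence $\mathcal E_{\hat\lambda}\le Cr^2$.

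The source condition gives $\lambda_*\|e^{-\Sigma_x/(4\lambda_*)}B\|_F^2\le C(\rho)\,q\lambda_n^{2\rho+1}$, and $\lambda_n^{2\rho+1}=n_*/n$. This yields the stated bound. ∎

## Appendix D. Lower bounds

We use two standard devices [9, 26], with $\kappa=1/10$.

*Two points.* Suppose that two laws are within total variation distance $\kappa\epsilon$, or that their $n$-fold products are within distance $\kappa$. Their samples can then be coupled so that, with probability at least $9/10$, the second is an $\epsilon$-contamination of the first. Under one of the two laws, with probability at least $1/3$, any estimator errs at some $\epsilon$-contamination by at least half the distance between the parameters.

*A hypercube.* Let laws be indexed by sign vectors. Suppose that changing one sign gives a Kullback–Leibler divergence of at most $2\kappa^2$ between the laws of the samples. By Pinsker's inequality, any estimator misses each sign with probability at least $9/20$, on average over the cube. For any nonnegative weights, there is therefore a vertex at which the missed signs carry at least a tenth of the total weight with probability at least $1/3$.

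**Proof of Theorem 3:**

Assume that $\Sigma$ is diagonal with entries $l_1\ge\dots\ge l_m$, and let $u$ be the first basis vector. Put $\omega_j=l_j/(l_j+\lambda)$ and $d'=\sum_{j\ge2}\omega_j$. Then $\omega_1\ge1/2$ and $d(\lambda)\le2+d'$.

The two points $\Sigma$ and $\Sigma+\kappa\max(\epsilon,n^{-1/2})\,l_1uu'$ give the lower bound $c\max(\epsilon,n^{-1/2})$.

Next let $z=\Sigma^{1/2}(I+\theta u')\chi$, where $\chi$ is standard normal, $\theta_1=0$ and $\theta_j=\pm\kappa/\sqrt n$ for $j\ge2$. Conditioning on $\chi_1$ shows that one change of sign gives divergence $2\kappa^2$. For $j\ge2$, the $(j,1)$ entry of $\Sigma_\lambda^{-1/2}\mathrm{Cov}(z)\Sigma_\lambda^{-1/2}$ is $\sqrt{\omega_1\omega_j}\,\theta_j$. The operator norm dominates the length of the first column. So the hypercube with weights $\omega_j$ gives the lower bound $c\sqrt{d'/n}$.

In both constructions $\Sigma_\lambda^{-1/2}(\Sigma^*-\Sigma)\Sigma_\lambda^{-1/2}$ has norm below $1/2$ and trace at most one. This gives the stated properties of $\Sigma^*$. It remains to take the larger of the two bounds. ∎

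**Proof of Theorem 5(b):**

Take $\mu=0$, $\Sigma_e=I_q$ and $\Sigma_x=\mathrm{diag}(l_j)$ with $l_j=j^{-1/\alpha}$. The excess error of an estimate $\tilde B$ is at least $\|\Sigma_x^{1/2}(\tilde B-B)\|_F^2$.

Let $B_{ju}=\pm\kappa(nl_j)^{-1/2}$ for $j\le n_*$ and $u\le q$, and let the other entries vanish. Each column of $\Sigma_x^{-\rho}B$ has squared length at most $\kappa^2n_*^{1+(2\rho+1)/\alpha}/n=\kappa^2$, so these models belong to $\mathcal M(\alpha,\rho)$. One change of sign gives divergence $2\kappa^2$. The hypercube yields the lower bound $cqn_*/n$.

The two points $B=0$ and the matrix whose only nonzero entry is $B_{11}=\kappa\epsilon$ yield $c\epsilon^2$. Again we take the larger bound. ∎
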